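# Optimal separation for clustering dynamic networks via mirror distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Athreya, Zlatic, Clayton and Priebe cluster $m$ dynamic networks, each observed on $n$ vertices at $T$ times, by comparing their Euclidean mirrors. Their exact recovery theorem needs a separation of larger order than $n^{-1/2}$ between mirrors, and it gains nothing from longer series or larger clusters. We construct a cross-fitted estimate of the mirror distances whose error bound is smaller than theirs by a factor of order at least $\sqrt{n/\log n}$, down to logarithmic degree. We then determine the optimal separation. In their principal scaling, under a nondegeneracy condition and a mild upper bound on $T$, it has order
$$
\frac1n\Big\{\Big(\frac{\log(m/\delta)}{T}\Big)^{1/2}+\Big(\frac{\log(m/\delta)}{m_0T}\Big)^{1/4}\Big\},
$$
where $m_0$ is the smallest cluster size and $\delta$ is the failure probability. With $m_0=1$, this is also the minimax rate for the matrix of mirror distances. The upper and lower bounds extend to much weaker dynamics, where an additional factor appears.

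*Keywords:* dynamic networks, Euclidean mirror, exact recovery, minimax rate

## 1 Introduction

Connectomes recorded during learning and trade relations followed over years both produce collections of evolving networks, and one would like to know which of them evolve alike. The Euclidean mirror of Athreya et al. (2025) summarizes one dynamic network by a curve. The curve is obtained by classical multidimensional scaling (CMDS) of distances between the latent positions at different times. Recent work studies mirrors under vertex misalignment (Chen et al., 2026) and decomposes related trajectories into modes (Ezoe and Hisano, 2026).

Zheng et al. (2024) use mirrors for clustering. Their algorithm, DNCMD, embeds each graph spectrally, estimates the mirrors, and applies hierarchical clustering to the Procrustes distances between them. Their main result, Theorem 5, bounds the error in these distances by a multiple of
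$$
\varepsilon_{\rm Z}=\sqrt{\frac{T\rho}{n\lambda}},\tag{1.1}
$$
where $\rho$ is the edge density and $\lambda$ is the size of the leading CMDS eigenvalues. Exact recovery follows when the separation is $\omega(\varepsilon_{\rm Z})$. We know of no sharper guarantee for this problem and no lower bound. The estimation bounds of Athreya et al. (2025) and Ezoe and Hisano (2026), which concern random latent positions, also have order $n^{-1/2}$ up to logarithms.

We show that much closer mirrors can be told apart, and we find the limit. Consider the scaling $\lambda\asymp T\rho\tilde\rho$ of Zheng et al. (2024, Propositions 1 and 2), where $\tilde\rho$ measures the relative movement of the latent positions. Put $L=\log(m/\delta)$. Under the assumptions of Section 2, and for $T\log^2n\lesssim n^2\rho\tilde\rho$, the comparison is as follows.

| Procedure | Sufficient order of separation |
|---|---|
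| DNCMD (Zheng et al., 2024) | $\omega((n\tilde\rho)^{-1/2})$ |
| Hierarchical clustering of cross-fitted distances | $n^{-1}\{(L/T)^{1/2}+(L/T)^{1/4}\}$ |
| A tournament, or a semidefinite program if $m/m_0$ is bounded | $n^{-1}\{(L/T)^{1/2}+(L/(m_0T))^{1/4}\}$ |

No procedure improves on the last line.

The expression in braces is familiar from Gaussian mixtures (Giraud and Verzelen, 2019; Chen and Yang, 2021; Ndaoud, 2022; Even et al., 2024). Those results do not apply here, nor do results on mixtures of block models (Lyu et al., 2023). Networks in one cluster share only their distances across time. Their latent positions, and hence the biases of their estimated mirrors, may all differ. Our main task is to make these biases much smaller than the noise. Bias arises in eigenvectors (Koltchinskii and Xia, 2016; Xie and Zhang, 2024) and again in Procrustes distances (Pospisil et al., 2023). We control both by extracting four conditionally independent, nearly unbiased embeddings from each graph.

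Several ingredients are borrowed. Splitting the vertices and aligning the pieces through cross moments goes back at least to Anandkumar et al. (2014). Multiplying independent estimates is a classical way to estimate quadratic functionals; see Bickel and Ritov (1988). The semidefinite program is that of Peng and Wei (2007), and its analysis follows Royer (2017) and Giraud and Verzelen (2019). The tournament follows the testing approach of Le Cam and Birgé (Birgé, 2006). The lower bound uses the second moment method (Ingster and Suslina, 2003).

Section 2 gives the model and Section 3 the algorithm. Section 4 states the upper bounds, and Section 4.1 the lower bound. Section 5 discusses what remains open. All proofs are in the supplementary material.

### 1.1 Notations

We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The sum and the maximum of the absolute entries are $\|\cdot\|_1$ and $\|\cdot\|_{\max}$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\sigma_{\min}$ for the least singular value, and $\operatorname{sym}H=(H+H^\top)/2$. The Procrustes distance is $\operatorname{dist}(X,Y)=\min_O\|XO-Y\|_F$ over orthogonal $O$. It satisfies the triangle inequality and
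$$
\operatorname{dist}^2(X,Y)=\|X\|_F^2+\|Y\|_F^2-2\|X^\top Y\|_*.\tag{1.2}
$$
A random vector or matrix $\zeta$ is *$\gamma$-sub-Gaussian* if $\mathbb E e^{\langle\zeta,V\rangle}\le e^{\gamma^2\|V\|_F^2/2}$ for all $V$. In particular, it is centered.

The numbers $d,r,\kappa,a\ge1$ below are fixed. Constants, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on them, and $n$ exceeds such a constant. "With high probability" means with probability at least $1-n^{-2a}$.

## 2 Model

We use the deterministic latent position model of Zheng et al. (2024). For $i\in[m]$ and $t\in[T]$, we observe a symmetric adjacency matrix $A^{(i)}_t$ with zero diagonal. Its entries above the diagonal are independent Bernoulli variables, with means given by $P_t^{(i)}=X_t^{(i)}X_t^{(i)\top}$, where $X_t^{(i)}\in\mathbb R^{n\times d}$. Put
$$
D^{(i)}_{st}=n^{-1/2}\operatorname{dist}(X_s^{(i)},X_t^{(i)}),\qquad
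B^{(i)}=-\tfrac12J(D^{(i)})^{\circ2}J,\qquad J=I-\mathbf 1\mathbf 1^\top/T,
$$
where $\circ2$ denotes the entrywise square. The mirror $M^{(i)}=U\Lambda^{1/2}\in\mathbb R^{T\times r}$ is formed from the $r$ largest eigenvalues of $B^{(i)}$ and their eigenvectors. The mirror distances are
$$
D^\star_{ij}=T^{-1/2}\operatorname{dist}(M^{(i)},M^{(j)}).
$$
An unknown partition divides $[m]$ into $K$ clusters, each of size at least $m_0\ge1$. We have $D^\star_{ij}=0$ within clusters and $D^\star_{ij}\ge c$ between clusters.

**Assumption 1.** The graphs are independent, $2\le m,T\le n^a$, and $(\log n)/n\le\rho\le1$. Every row of every $X_t^{(i)}$ has squared norm at most $\rho$, and $\lambda_d(P_t^{(i)})\ge n\rho/\kappa$.

**Assumption 2.** There are $0<\lambda\le\tau$ such that, for all $i$,
$$
\lambda\le\lambda_r(B^{(i)})\le\lambda_1(B^{(i)})\le\kappa\lambda,\qquad
\lambda_r(B^{(i)})-\lambda_{r+1}(B^{(i)})\ge\lambda,\qquad \operatorname{tr}B^{(i)}\le\tau.
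$$
Moreover, for a sufficiently small constant $c_0\in(0,1]$,
$$
\nu^2T\log n\le c_0\lambda,\qquad\text{where}\quad
\nu=\frac1n\sqrt{\frac{\tau+1/n}{\lambda}}.\tag{2.1}
$$

The number $\nu\ge1/n$ will be the noise level of one coordinate of an estimated mirror. Our sharpest bounds need one more condition.

**Assumption 3.** For all $i,s,t$, we have $\sigma_{\min}(X_s^{(i)\top}X_t^{(i)})\ge n\rho/\kappa$.

**Remark 1 (Relation to the earlier assumptions).** The eigenvalue conditions behind (1.1) imply Assumption 2, by Proposition 1 below. Independence between graphs, the row bound and the polynomial size bounds are not listed in Theorem 5 of Zheng et al. (2024). The first is part of the model of Athreya et al. (2025); see also Remark 2. The second belongs to the setting of Tang and Priebe (2018), on which the proof of (1.1) relies. The third permits union bounds.

Assumption 3 is used in the proof of Theorem 3 of Zheng et al. (2024), although it does not follow from their stated hypotheses. It holds with $2\kappa$ in place of $\kappa$ whenever $(D^{(i)}_{st})^2\le\rho/(4\kappa)$ for all $i,s,t$; see the proof of Lemma A.2. Our improvement by $\sqrt{n/\log n}$ does not require it.

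## 3 Algorithm

We use the edges inside groups of vertices to find pilot directions, and the edges between groups to estimate latent positions.

**Definition 1 (Cycle embeddings).** Assign the vertices independently and uniformly to eleven groups $0,\dots,10$, using the same groups for all graphs. Let $A_{[k,l]}$ be the block of an adjacency matrix $A$ between groups $k$ and $l$. Let $W_k$ contain the $d$ leading eigenvectors of $A_{[k,k]}$, with every row of norm greater than $10\sqrt{\kappa/n}$ replaced by zero.

For $h\in\{1,2,3,4\}$, list the groups in the order $0,h,2h,\dots,10h$ modulo 11. Renumber them $0,\dots,10$ in this order, and let index 11 mean 0. Compute
$$
\hat\Psi_k=W_k^\top A_{[k,k+1]}W_{k+1},\qquad
\hat G_0=\big\{\operatorname{sym}\big(\hat\Psi_0\hat\Psi_1^{-\top}\hat\Psi_2\cdots\hat\Psi_9^{-\top}\hat\Psi_{10}\big)\big\}^{1/2},
$$
and $\hat G_{k+1}=\hat G_k^{-\top}\hat\Psi_k$ for $0\le k\le9$. The $h$th cycle embedding of $A$ is the $n\times d$ matrix whose rows in group $k$ are $A_{[k,k+1]}W_{k+1}\hat G_{k+1}^{-1}$. It is set to zero if an inverse or the square root is undefined.

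The cycles have odd length, which makes the alternating product telescope in the absence of noise. The four cycles use disjoint sets of vertex pairs.

For a partition $\pi$ of $[m]$, let $\pi(i)$ be the part containing $i$. Its averaging matrix is $\Pi_{ij}=\mathbf 1\{j\in\pi(i)\}/|\pi(i)|$. For a second partition $\pi'$ with averaging matrix $\Pi'$, put
$$
g(\pi,\pi')=\sum_i\sum_{j\notin\pi(i)}\Pi'_{ij}.
$$

**Algorithm 1 (Cross-fitted mirror clustering).**

*Step 1: Two mirrors for each network.* Compute the cycle embeddings $\hat X^{(i)}_{t,h}$ and put
$$
\hat N^{(i)}_{st}=\|\hat X_{s,1}^{(i)\top}\hat X_{t,2}^{(i)}\|_*,\qquad
\hat B^{(i)}=n^{-1}J(\operatorname{sym}\hat N^{(i)})J.
$$
Form $\hat M^{(i)}$ from the $r$ leading eigenpairs of $\hat B^{(i)}$, replacing negative eigenvalues by zero. Form $\tilde M^{(i)}$ in the same way from embeddings 3 and 4.

*Step 2: Mirror distances.* With $\hat N^\star_{ij}=\|\hat M^{(i)\top}\tilde M^{(j)}\|_*$, put
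$$
\hat S_{ij}=\frac{\hat N^\star_{ii}+\hat N^\star_{jj}-\hat N^\star_{ij}-\hat N^\star_{ji}}T,\qquad
\hat D^\star_{ij}=\sqrt{\max(\hat S_{ij},0)}.
$$

*Step 3: Clustering.* Use one of the following rules.

- **Hierarchical rule.** Apply single, complete or average linkage to $\hat D^\star$ until $K$ clusters remain.
- **Semidefinite rule.** Minimize $\langle\Sigma,\hat S\rangle$ over positive semidefinite, entrywise nonnegative $\Sigma$ with $\Sigma\mathbf 1=\mathbf 1$ and $\operatorname{tr}\Sigma=K$. If the minimizer is an averaging matrix, return its partition.
- **Tournament rule.** Among partitions whose parts have size at least $m_0$, say that $\pi$ *beats* $\pi'$ if
$$
\langle\Pi'-\Pi,\hat S\rangle>\tfrac14c^2\{g(\pi,\pi')-g(\pi',\pi)\}.
$$
Return the partition that beats all others, if there is one. There cannot be two, since exchanging $\pi$ and $\pi'$ negates both sides.

Steps 1 and 2 and the first two rules take polynomial time. The tournament is an exhaustive search. It uses the lower bounds $m_0$ and $c$, but not $K$.

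## 4 Theoretical Results

Fix $\delta\in[n^{-a},1/4]$ and define
$$
L=\log\frac m\delta,\qquad
\varepsilon_k=\nu\Big\{\Big(\frac LT\Big)^{1/2}+\Big(\frac{L}{kT}\Big)^{1/4}\Big\},\qquad
b=\nu^2\sqrt{\frac T\lambda}\,\log n.
$$
The term $b$ is a second-order remainder. It satisfies $b\lesssim\varepsilon_k$ for every $k$ as soon as
$$
\nu T\log n\lesssim\sqrt\lambda.\tag{4.1}
$$
Our main results are Theorems 3 and 4. They rest on the next two theorems about individual mirrors.

**Theorem 1.** Under Assumptions 1 and 2, with high probability, for all $i$,
$$
\|\hat B^{(i)}-B^{(i)}\|\lesssim\nu\sqrt{\lambda T\log n},\qquad
T^{-1/2}\operatorname{dist}(\hat M^{(i)},M^{(i)})\lesssim\nu\sqrt{\log n}.
$$
The second bound also holds for $\tilde M^{(i)}$.

To resolve distances below $\nu$, we need to know that the error is almost centered. Let $\mathcal F$ be generated by the vertex groups and all edges within groups.

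**Theorem 2.** Under Assumptions 1–3, there is an $\mathcal F$-measurable event of high probability on which the following holds conditionally on $\mathcal F$, on an enlarged probability space. For suitable orthogonal $O_i,O_i'$,
$$
\hat M^{(i)}O_i=M^{(i)}+\zeta_i+\Upsilon_i,\qquad
\tilde M^{(i)}O'_i=M^{(i)}+\zeta'_i+\Upsilon'_i.
$$
The $2m$ pairs $(\zeta_i,\Upsilon_i)$, $(\zeta_i',\Upsilon_i')$ are independent. Each $\zeta_i$ and $\zeta_i'$ is $C\nu$-sub-Gaussian. With high probability, every $\Upsilon_i$ and $\Upsilon_i'$ has Frobenius norm at most $C\sqrt T\,b$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold.

(a) With high probability, $\|\hat D^\star-D^\star\|_{\max}\lesssim\nu\sqrt{\log n}$.

(b) If Assumption 3 also holds, then $\|\hat D^\star-D^\star\|_{\max}\lesssim\varepsilon_1+b$ with probability at least $1-\delta$.

The partition can be recovered at a still smaller separation, because information can be pooled within clusters.

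**Theorem 4.** Suppose that Assumptions 1–3 hold. There is a constant $C$ such that Algorithm 1 recovers the partition exactly, with probability at least $1-\delta$, in each of the following cases.

(a) The hierarchical rule is used and $c\ge C(\varepsilon_1+b)$.

(b) The semidefinite rule is used and $c\ge C\sqrt{m/m_0}\,(\varepsilon_{m_0}+b)$.

(c) The tournament rule is used and $c\ge C(\varepsilon_{m_0}+b)$.

Without Assumption 3, the hierarchical rule has the same guarantee if $c\ge C\nu\sqrt{\log n}$.

The constants do not depend on $K$ or on the cluster sizes. We now compare these bounds with (1.1).

**Proposition 1.** Suppose that Assumption 1 holds, together with the eigenvalue conditions of Zheng et al. (2024):
$$
\lambda_1(B^{(i)})\asymp\lambda_r(B^{(i)})\asymp\lambda=\omega\big(T\sqrt{\rho/n}\big),\qquad
\lambda_{r+1}(B^{(i)})=O\big(T\sqrt{\rho/n}\big).
$$
After changing $\lambda$ and $\kappa$ by constant factors, Assumption 2 holds with $\tau=T\rho$, and
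$$
\nu\lesssim\varepsilon_{\rm Z}/\sqrt n,\qquad b=o\big(\nu\log n/\sqrt n\big).
$$
If also $\lambda\asymp\operatorname{tr}B^{(i)}\asymp T\rho\tilde\rho$, we may take $\tau\asymp\lambda$. Then $\nu\asymp1/n$, and (4.1) becomes $T\log^2n\lesssim n^2\rho\tilde\rho$.

Thus Theorem 3(a) improves (1.1) by $\sqrt{n/\log n}$ throughout its eigenvalue range. The range also becomes larger. When $\tau\asymp\lambda\asymp T\rho\tilde\rho$, condition (2.1) asks only that $\rho\tilde\rho$ exceed a constant multiple of
$$
\frac{\log n}{n^2}+\sqrt{\frac{\log n}{Tn^3}},
$$
whereas (1.1) requires $\rho\tilde\rho=\omega(\sqrt{\rho/n})$.

**Remark 2 (Dependent graphs).** Suppose that $\tau\ge T/n$, as in Proposition 1. Then Theorems 1 and 3(a) allow arbitrary dependence over $i$ and $t$, provided the edge arrays of different vertex pairs are independent. See the end of Section A.1.

**Remark 3 (The role of $T$).** Remark 3 of Zheng et al. (2024) notes that their bound shows no gain from additional time points. For fixed $\nu$, the separation $\varepsilon_{m_0}$ decreases as $T^{-1/2}$ until $T\asymp m_0L$, and as $T^{-1/4}$ afterwards.

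### 4.1 A matching lower bound

**Theorem 5.** Let $n,m,T,\rho,\lambda$ and $\tau=(r+1)\lambda$ satisfy the numerical conditions in Assumption 1 and (2.1). Suppose also that
$$
\kappa\ge11d,\qquad T\ge2r+2,\qquad m\ge2m_0+1,\qquad \lambda\le\frac{T\rho}{64d(r+1)}.
$$
There is a constant $c_1>0$ with the following properties.

(a) Every clustering procedure fails with probability greater than $\delta$ on some model satisfying Assumptions 1–3 that has two clusters of size at least $m_0$ and separation $c=c_1\varepsilon_{m_0}$. In this model, networks in the same cluster have identical matrices $D^{(i)}$.

(b) Every estimator of $D^\star$ has maximum entrywise error at least $c_1\varepsilon_1/2$, with probability greater than $\delta$, on some model satisfying Assumptions 1–3.

In the range of Theorem 5 and under (4.1), the minimax separation for exact recovery is therefore of order
$$
\frac1n\sqrt{1+\frac1{n\lambda}}\;\Big\{\Big(\frac LT\Big)^{1/2}+\Big(\frac L{m_0T}\Big)^{1/4}\Big\}.
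$$
The minimax error for $D^\star$ is the same expression with $m_0=1$. The factor involving $n\lambda$ is the cost of not knowing the directions in which the vertices move. A similar factor occurs in singular subspace estimation (Cai and Zhang, 2018).

## 5 Conclusion and Discussion

Cross-fitting reduces the separation needed for mirror clustering by a polynomial factor in $n$, and it lets long series and large clusters reduce it further. The resulting rates are optimal when the mirror carries a constant share of the variation, so that $\tau\asymp\lambda$, and (4.1) holds.

Outside that range we have proved only upper bounds. We do not know whether $b$ or the factor $\sqrt{\tau/\lambda}$ is necessary. Our polynomial-time rules attain the optimal separation when $m/m_0$ is bounded, when $m_0$ is bounded, or when $T\lesssim L$. The results of Even et al. (2024) on Gaussian mixtures suggest a computational obstacle when there are many clusters. We make no claim that the unmodified DNCMD attains our rates, and we have not treated population mirrors of random latent positions. Finally, splitting the vertices costs constant factors, which we have not assessed numerically.

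## References

Anandkumar, A., R. Ge, D. Hsu, and S. Kakade (2014). A tensor approach to learning mixed membership community models. *J. Mach. Learn. Res.* 15.

Athreya, A., Z. Lubberts, Y. Park, and C. E. Priebe (2025). Euclidean mirrors and dynamics in network time series. *J. Amer. Statist. Assoc.* arXiv:2205.06877.

Bickel, P. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Cai, T. T. and A. Zhang (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.

Chen, T., M. Sharifi Kiasari, A. Athreya, S. Yu, Y. Park, C. E. Priebe, V. Lyzinski, and Z. Lubberts (2026). Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072.

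Chen, X. and Y. Yang (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* 67.

Even, B., C. Giraud, and N. Verzelen (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Ezoe, H. and R. Hisano (2026). Multiscale Euclidean network trajectories: second-moment geometry, attribution, and change points. arXiv:2605.04589.

Giraud, C. and N. Verzelen (2019). Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.

Ingster, Yu. and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Koltchinskii, V. and D. Xia (2016). Perturbation of linear forms of singular vectors under Gaussian noise. *High Dimensional Probability VII.*

Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Lyu, Z., T. Li, and D. Xia (2023). Optimal clustering of multi-layer networks under mixture block models. arXiv:2311.15598.

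Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

Peng, J. and Y. Wei (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.* 18.

Pospisil, D., B. Larsen, S. Harvey, and A. Williams (2023). Estimating shape distances on neural representations with limited samples. arXiv:2310.05742.

Royer, M. (2017). Adaptive clustering through semidefinite programming. *Adv. Neural Inf. Process. Syst.* 30.

Tang, M. and C. E. Priebe (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *Ann. Statist.* 46.

Xie, F. and Y. Zhang (2024). Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033.

Zheng, R., A. Athreya, M. Zlatic, M. Clayton, and C. E. Priebe (2024). Dynamic networks clustering via mirror distance. arXiv:2412.19012.

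# Supplementary Material

## A Proof of Main Results

Write $\Delta=n\rho$. In Sections A.1 and A.2 we intersect polynomially many events. Each can be given failure probability $n^{-a'}$, for any fixed $a'$, by increasing constants. We fix $a'$ large enough in terms of $a$. The general Lemmas A.2–A.5 are proved in Section A.7.

### A.1 Proof of Theorem 1

We condition on $\mathcal F$, apply Lemma A.1 below, and omit $i$. Write $Z_t,R_t$ for the terms of embedding 1 in that lemma, and $Z_t',R_t'$ for those of embedding 2. All bounds hold with high probability.

Since $Z_s$ is independent of $R_t'$, we have $\|Z_s^\top R_t'\|_F\lesssim\sqrt{\log n/n}\,\|R_t'\|_F\lesssim\log n/n$. The same holds for $R_s^\top Z_t'$. Hence
$$
\hat X_{s,1}^\top\hat X_{t,2}-X_s^\top X_t=Z_s^\top X_t+X_s^\top Z_t'+Z_s^\top Z_t'+O(\log n/n).
$$
The first two terms are $O(\sqrt{\rho\log n})$. The third is $O(\sqrt{\log n/n})$, by Lemma A.4 applied to single columns. The whole difference is thus $O(\sqrt{\rho\log n})$.

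Let $N_{st}=\|X_s^\top X_t\|_*$, so that $B=JNJ/n$ by (1.2). Let $O_{st}$ minimize $\|X_sO-X_t\|_F$, with $O_{ts}=O_{st}^\top$. Define
$$
\Gamma_{st}=\langle X_tO_{ts}-X_s,Z_s\rangle,\qquad
\Gamma'_{st}=\langle X_sO_{st}-X_t,Z_t'\rangle,\qquad
Q_{st}=\langle Z_sO_{st},Z_t'\rangle.
$$
Lemma A.2(b) gives
$$
\hat N_{st}=N_{st}+\langle X_s,Z_s\rangle+\langle X_t,Z'_t\rangle+\Gamma_{st}+\Gamma'_{st}+Q_{st}+\varrho_{st},
\qquad |\varrho_{st}|\lesssim\frac{\log n}n+D_{st}\sqrt{\log n}.
$$
Double centering removes the terms that depend on one index only. Therefore
$$
\hat B-B=n^{-1}J\operatorname{sym}(\Gamma+\Gamma'+Q+\varrho)J.\tag{A.1}
$$
We have $|\Gamma_{st}|+|\Gamma'_{st}|\lesssim D_{st}\sqrt{\log n}$, and $\sum_{s,t}D_{st}^2=2T\operatorname{tr}B\le2T\tau$. Together with Lemma A.4, this gives
$$
\|\Gamma\|_F+\|\Gamma'\|_F+\|\varrho\|_F\lesssim\sqrt{T\tau\log n}+\frac{T\log n}n,\qquad
\|Q\|\lesssim\sqrt{\frac{T\log n}n}+\frac{T\log n}n.
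$$
By (2.1), $T\log n/n^2\le\nu^2T\log n\le\nu\sqrt{\lambda T\log n}$. This proves the bound on $\|\hat B-B\|$. That bound is at most $C\sqrt{c_0}\lambda$, so Lemma A.3 gives the bound on the mirror. The argument for embeddings 3 and 4 is identical. $\square$

For Remark 2, different cycles remain conditionally independent because they use different vertex pairs. Independence over time was used only to bound $\|Q\|$. If $\tau\ge T/n$, we can instead use $\|Q\|\le T\|Q\|_{\max}\lesssim T\sqrt{\log n/n}\le\sqrt{T\tau\log n}$.

**Lemma A.1.** Under Assumption 1, there is an $\mathcal F$-measurable event of high probability on which the following holds conditionally on $\mathcal F$. After rotating each $X_t$ by an $\mathcal F$-measurable orthogonal matrix,
$$
\hat X_{t,h}=X_t+Z_{t,h}+R_{t,h}.
$$
The pairs $(Z_{t,h},R_{t,h})$ are independent over networks, times and cycles, and each $Z_{t,h}$ is $Cn^{-1/2}$-sub-Gaussian. With high probability,
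$$
\|R_{t,h}\|_F\lesssim\sqrt{\log n/n},\qquad \max_s\|X_s^\top R_{t,h}\|_F\lesssim\log n/n.
$$

*Proof.* Omit $t$ and $h$, and let a subscript $[k]$ select the rows in group $k$.

*Pilot directions.* Hoeffding's inequality, applied entrywise, gives
$$
\|X_{[k]}^\top X_{[k]}-X^\top X/11\|\lesssim\rho\sqrt{n\log n}.
$$
Thus $\sigma^2_{\min}(X_{[k]})\ge\Delta/(22\kappa)$. The matrix $U_k$ of left singular vectors of $X_{[k]}$ then has row norms at most $5\sqrt{\kappa/n}$.

Theorem 5.2 of Lei and Rinaldo (2015) states that a graph with independent edges of probability at most $\rho$, where $n\rho\ge\log n$, satisfies $\|A-\mathbb EA\|\le C_{a'}\sqrt{n\rho}$ with probability at least $1-n^{-a'}$. The diagonal of $P$ has norm at most 1, so $\|A_{[k,k]}-P_{[k,k]}\|\lesssim\sqrt\Delta$. By the Davis–Kahan theorem, the leading eigenvector matrix of $A_{[k,k]}$ is within $C\Delta^{-1/2}$ of a rotation of $U_k$ in Frobenius norm.

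A row that is set to zero had error at least $5\sqrt{\kappa/n}$ before, and has error at most $5\sqrt{\kappa/n}$ afterwards. So $W_k$ obeys the same bound, and $\|W_k\|\le1$. It follows that all singular values of
$$
G_k=X_{[k]}^\top W_k
$$
are of order $\sqrt\Delta$. This property, for all graphs and groups, is the required $\mathcal F$-measurable event. Rotate $X$ so that $G_0$ is symmetric positive definite. The rotation does not depend on $h$.

*The noiseless embedding.* If $A_{[k,k+1]}$ is replaced by $P_{[k,k+1]}$, then $\hat\Psi_k$ becomes $\Psi_k=G_k^\top G_{k+1}$. The alternating product becomes $G_0^\top G_0$. Thus $\hat G_k$ becomes $G_k$, and the embedding equals $X$.

*The noise.* Define
$$
\Xi_{[k]}=(A_{[k,k+1]}-P_{[k,k+1]})W_{k+1}G_{k+1}^{-1}.
$$
Given $\mathcal F$, the rows of $\Xi$ are centered and independent, also across cycles and graphs, since they use distinct edges. The rows of $W_{k+1}G_{k+1}^{-1}$ have norm $O(1/(n\sqrt\rho))$. By Bernstein's inequality, any unit projection of a row of $\Xi$ exceeds $Cn^{-1/2}(\sqrt x+x/\sqrt\Delta)$ in absolute value with probability at most $2e^{-x}$. Apply Lemma A.5 to each row with $N=\log n$. We obtain a $Cn^{-1/2}$-sub-Gaussian matrix $\tilde\Xi$ that equals $\Xi$ with high probability. Consequently, with high probability,
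$$
\|\Xi\|_F\lesssim1,\qquad
\chi:=\max_k\|W_k^\top\Xi_{[k]}\|_F\lesssim\sqrt{\frac{\log n}n},\qquad
\max_{s,k}\|X_{s,[k]}^\top\Xi_{[k]}\|_F\lesssim\sqrt{\frac{\Delta\log n}n}.
$$

*Expansion.* We have $\hat\Psi_k-\Psi_k=W_k^\top\Xi_{[k]}G_{k+1}$ and
$$
\hat X_{[k]}=(X_{[k]}+\Xi_{[k]})(I+\Theta_k),\qquad \Theta_k=G_{k+1}\hat G_{k+1}^{-1}-I.
$$
By homogeneity, the map from $(\hat\Psi_k/\Delta)_k$ to $(\sqrt\Delta\,\hat G_k^{-1})_k$ does not depend on $\Delta$. It is smooth on a neighborhood of a fixed compact set containing all possible noiseless arguments. Its argument is perturbed by $O(\chi/\sqrt\Delta)$. Taylor's theorem therefore gives $\mathcal F$-measurable linear maps $\Theta_k^{\rm lin}$ with
$$
\|\Theta_k^{\rm lin}(\Xi)\|_F\lesssim\chi/\sqrt\Delta,\qquad
\|\Theta_k-\Theta_k^{\rm lin}(\Xi)\|_F\lesssim\chi^2/\Delta.
$$
The first bound holds for every value of $\Xi$, and $\chi\le\|\Xi\|_F$. Hence
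$$
Z_{[k]}=\tilde\Xi_{[k]}+X_{[k]}\Theta_k^{\rm lin}(\tilde\Xi)
$$
defines the image of $\tilde\Xi$ under a linear map of bounded norm, and $Z$ is $Cn^{-1/2}$-sub-Gaussian. Put $R=\hat X-X-Z$. When $\tilde\Xi=\Xi$,
$$
R_{[k]}=X_{[k]}\{\Theta_k-\Theta_k^{\rm lin}(\Xi)\}+\Xi_{[k]}\Theta_k.
$$
Both bounds on $R$ now follow from the preceding displays. $\square$

### A.2 Proof of Theorem 2

We keep the notation of Section A.1. Under Assumption 3, Lemma A.2(a) improves the remainder in (A.1) to $|\varrho_{st}|\lesssim\log n/n$. With $\mathcal L$ from Lemma A.3, put
$$
\zeta^0=\mathcal L\big(n^{-1}J\operatorname{sym}(\Gamma+\Gamma'+Q)J\big).
$$
This matrix is centered. By Lemma A.3 and Theorem 1, with high probability,
$$
\min_O\|\hat MO-M-\zeta^0\|_F\lesssim\frac{T\log n}{n^2\sqrt\lambda}+\frac{\nu^2T\log n}{\sqrt\lambda}\lesssim\sqrt T\,b.\tag{A.2}
$$

We next bound the tails of $\zeta^0$. For $\|V\|_F=1$, taking adjoints gives
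$$
\langle\zeta^0,V\rangle=n^{-1}\langle F,\Gamma+\Gamma'+Q\rangle,\qquad F=JFJ=F^\top,\qquad\|F\|_F\lesssim\lambda^{-1/2}.
$$
Since $\sum_{s,t}D_{st}^2\le2T\tau$, there is a time $o$ with $\sum_sD_{so}^2\le2\tau$. We claim that
$$
\|X_sO_{st}-X_oO_{ot}\|_F\le(1+2\kappa)\sqrt n\,D_{so}.\tag{A.3}
$$
The optimal rotations are unique by Assumption 3, so $X_oO_{ot}$ is unchanged when $X_o$ is rotated. We may thus assume $\|X_s-X_o\|_F=\sqrt nD_{so}$. Lemma A.2(c) gives $\|O_{st}-O_{ot}\|_F\le2\kappa\sqrt nD_{so}/\sqrt\Delta$. Since $\|X_o\|\le\sqrt\Delta$, this proves (A.3).

The columns of $F$ sum to zero, so
$$
\langle F,\Gamma'\rangle=\sum_t\Big\langle\sum_sF_{st}(X_sO_{st}-X_oO_{ot}),\,Z_t'\Big\rangle.
$$
By (A.3) and Cauchy–Schwarz, the squared norms of the coefficients sum to at most $Cn\tau\|F\|_F^2$. Thus $\langle F,\Gamma'\rangle$ is $C\sqrt\tau\|F\|_F$-sub-Gaussian. The same holds for $\langle F,\Gamma\rangle$. Using Lemma A.4 for $Q$, we get, with probability at least $1-6e^{-x}$,
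$$
|\langle\zeta^0,V\rangle|\lesssim\frac{\sqrt{\tau x}+\sqrt{x/n}+x/n}{n\sqrt\lambda}
\lesssim\nu\Big(\sqrt x+\frac{x}{\sqrt{T\log n}}\Big).
$$
The last step uses $n^2\tau\ge\lambda/\nu^2\ge T\log n$.

Lemma A.5 with $N=T\log n$ gives a $C\nu$-sub-Gaussian $\zeta$ that equals $\zeta^0$ with high probability. Let $O$ minimize $\|\hat MO-M-\zeta\|_F$, and let $\Upsilon$ be the residual. It is bounded by (A.2). Given $\mathcal F$, the $2m$ pairs so constructed depend on disjoint sets of edges and auxiliary coins, and so are independent. $\square$

### A.3 Proof of Theorem 3

For $x\ge0$ and $y>0$, we have $|\sqrt x-y|\le\min\{|x-y^2|^{1/2},|x-y^2|/y\}$. Hence, for any $w>0$,
$$
|\hat S_{ij}-(D_{ij}^\star)^2|\lesssim w^2+wD_{ij}^\star\quad\text{implies}\quad|\hat D^\star_{ij}-D^\star_{ij}|\lesssim w.\tag{A.4}
$$

(a) By (1.2),
$$
2T\hat S_{ij}=\operatorname{dist}^2(\hat M^{(i)},\tilde M^{(j)})+\operatorname{dist}^2(\hat M^{(j)},\tilde M^{(i)})-\operatorname{dist}^2(\hat M^{(i)},\tilde M^{(i)})-\operatorname{dist}^2(\hat M^{(j)},\tilde M^{(j)}).
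$$
Theorem 1 and the triangle inequality give the hypothesis of (A.4) with $w=\nu\sqrt{\log n}$.

(b) Condition as in Theorem 2, whose exceptional events have total probability at most $\delta/2$. Here and in Section A.4 we use a bounded number of further families of tail bounds. Taking $x=CL$ in each makes their total failure probability at most $\delta/4$, after union bounds over $i,j$.

Put $\eta=\nu\sqrt{L/T}+b$. By (2.1) and $L\le2a\log n$, we have $\sqrt T\eta\lesssim\sqrt\lambda$ and $\nu\sqrt T\le\sqrt\lambda$. Let $E_i=\zeta_i+\Upsilon_i$ and $E_i'=\zeta_i'+\Upsilon_i'$. Let $O^\star_{ij}$ optimally align $M^{(i)}$ with $M^{(j)}$. Sub-Gaussian tail bounds and Lemma A.4 give
$$
\begin{aligned}
\|M^{(i)\top}E_j'\|_F&\lesssim\sqrt{\lambda T}\,\eta,&
|\langle M^{(i)}O^\star_{ij}-M^{(j)},E_j'\rangle|&\lesssim T\eta D^\star_{ij},\\
\|E_i^\top E_j'-\zeta_i^\top\zeta_j'\|_F&\lesssim T\eta^2,&
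\|\zeta_i^\top\zeta_j'\|_F&\lesssim\nu^2(\sqrt{TL}+L)\lesssim\sqrt{\lambda T}\,\eta.
\end{aligned}
$$
The third bound uses the independence of $\zeta_i$ from $\Upsilon_j'$ and of $\zeta_j'$ from $\Upsilon_i$. The first two bounds also hold with the roles of the two mirrors exchanged.

It follows that, after the rotations of Theorem 2, $\hat M^{(i)\top}\tilde M^{(j)}$ differs from $M^{(i)\top}M^{(j)}$ by $O(\sqrt{\lambda T}\eta)$. Put $Q^\star_{ij}=\langle\zeta_iO^\star_{ij},\zeta_j'\rangle$. Lemma A.2(b) yields
$$
\hat N^\star_{ij}=\|M^{(i)\top}M^{(j)}\|_*+\langle M^{(i)},E_i\rangle+\langle M^{(j)},E_j'\rangle+Q^\star_{ij}+O(T\eta^2+T\eta D^\star_{ij}).
$$
The two terms depending on one index cancel in $\hat S$. With $H=(Q^\star+Q^{\star\top})/T$, we obtain
$$
\hat S_{ij}=(D_{ij}^\star)^2+\tfrac12(H_{ii}+H_{jj})-H_{ij}+\mathcal E_{ij},\qquad
|\mathcal E_{ij}|\lesssim\eta^2+\eta D_{ij}^\star.\tag{A.5}
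$$
By Lemma A.4, $\|H\|_{\max}\lesssim\nu^2(\sqrt{L/T}+L/T)\le\varepsilon_1^2$. Now apply (A.4) with $w=\varepsilon_1+b$. $\square$

### A.4 Proof of Theorem 4

(a) By Theorem 3, estimated distances are below $c/2$ within clusters and above $c/2$ between clusters. Each of the three linkages therefore completes all merges within clusters before making any other merge. The same argument proves the claim without Assumption 3.

For the other parts, let $\pi$ be the true partition. By (A.5),
$$
|\mathcal E_{ij}|\le\tfrac12(D^\star_{ij})^2\ \text{ between clusters},\qquad
|\mathcal E_{ij}|\lesssim\eta^2\ \text{ within clusters},
$$
provided $c/\eta$ is large enough. Let $\mathcal E^{\rm in}$ be $\mathcal E$ with its entries between clusters set to zero, and put $W=\mathcal E^{\rm in}-H$.

Let $\Sigma$ be symmetric and entrywise nonnegative with $\Sigma\mathbf 1=\mathbf 1$, and put $g=\sum_i\sum_{j\notin\pi(i)}\Sigma_{ij}$. The rows and columns of $\Sigma-\Pi$ sum to zero, so (A.5) gives
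$$
\langle\Sigma-\Pi,\hat S\rangle\ge\tfrac12c^2g+\langle\Sigma-\Pi,W\rangle.\tag{A.6}
$$

(b) Let $\Sigma$ be feasible and put $V=\Sigma\Pi-\Pi$. Then $V=V\Pi$ and
$$
\Sigma-\Pi=(I-\Pi)\Sigma(I-\Pi)+V+V^\top-\Pi V.
$$
Let $g_i=\sum_{j\notin\pi(i)}\Sigma_{ij}$. Row $i$ of $V$ has absolute sum $2g_i$, so $\|\Pi V\|_1\le\|V\|_1=2g$. The first term of the decomposition is positive semidefinite, with trace
$$
K-\operatorname{tr}(\Sigma\Pi)=\sum_ig_i/|\pi(i)|\le g/m_0.
$$
In particular, $g=0$ forces $\Sigma=\Pi$. Moreover,
$$
|\langle\Sigma-\Pi,W\rangle|\le g\,\big(\|W\|/m_0+6\|W\Pi\|_{\max}\big).
$$
We have $\|\mathcal E^{\rm in}\|\lesssim m\eta^2$ and $\|\mathcal E^{\rm in}\Pi\|_{\max}\lesssim\eta^2$. The columns of $\Pi$ have Euclidean norm at most $m_0^{-1/2}$, so Lemma A.4 gives
$$
\|H\Pi\|_{\max}\lesssim\varepsilon_{m_0}^2,\qquad
\frac{\|H\|}{m_0}\lesssim\frac{\nu^2}{m_0T}\big(\sqrt{T(m+L)}+m+L\big)\lesssim\frac m{m_0}\varepsilon_{m_0}^2.
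$$
Under the stated condition on $c$, the right side of (A.6) is positive for every feasible $\Sigma\ne\Pi$.

(c) Let $\pi'\ne\pi$ be a candidate. Put
$$
F=\Pi'-\Pi,\qquad g=g(\pi,\pi'),\qquad g'=g(\pi',\pi),\qquad \ell=g+g'.
$$
Some part of one partition, of size $p\ge2$, meets two parts of the other. It contributes at least $2(p-1)/p$ to $\ell$, so $\ell\ge1$.

Row $i$ of $F$ has absolute sum
$$
2\Big(1-\frac{|\pi(i)\cap\pi'(i)|}{\max\{|\pi(i)|,|\pi'(i)|\}}\Big),\tag{A.7}
$$
which is twice the larger of the contributions of $i$ to $g$ and to $g'$. Also $\|F\|_{\max}\le1/m_0$. Writing $|F|$ for the entrywise absolute value, we conclude that
$$
\|F\|_1\le2\ell,\qquad\|F\|_F^2\le2\ell/m_0,\qquad\big\||F|\big\|\le2.
$$

We now count the candidates. Call $i$ *good* if (A.7) is less than 1, and *bad* otherwise. There are at most $2\ell$ bad indices. The two partitions agree on the good indices, since a part cannot have more than half of its members in each of two disjoint sets. Thus $\pi'$ is determined by the bad indices together with a representative of the part of each. As representative we take the least good member, or the least member if none is good. For an integer $k\ge1$, there are therefore at most $(1+m^2)^{2k+2}\le m^{12k}$ candidates with $k\le\ell<k+1$.

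Apply Lemma A.4 with $x=C\ell L$ and sum over the candidates. With probability at least $1-\delta/4$, all of them satisfy
$$
|\langle F,H\rangle|\lesssim\frac{\nu^2}T\Big(\sqrt{\ell/m_0}\sqrt{T\ell L}+\ell L\Big)\le\ell\,\varepsilon_{m_0}^2.
$$
Also $|\langle F,\mathcal E^{\rm in}\rangle|\lesssim\ell\eta^2$. By (A.6) and the condition on $c$,
$$
\langle F,\hat S\rangle>\tfrac12c^2g-\tfrac14c^2(g+g')=\tfrac14c^2(g-g').
$$
So $\pi$ beats every other candidate. $\square$

### A.5 Proof of Proposition 1

We have $D_{st}^2\le2\rho$ and $0\le N_{st}\le n\rho$. Hence $\operatorname{tr}B\le T\rho$ and $\lambda_1(B)\le T\rho$. The eigengap condition follows from $\lambda_{r+1}(B)=o(\lambda)$. With $\tau=T\rho\ge1/n$,
$$
\nu^2\le\frac{2T\rho}{n^2\lambda}=\frac{2\varepsilon_{\rm Z}^2}n,\qquad
\frac{\nu^2T}\lambda\le\frac{2T^2\rho}{n^2\lambda^2}=o(1/n).
$$
This proves (2.1) and the bound on $b$. Finally, $n\lambda\to\infty$, so $\tau\asymp\lambda$ gives $\nu\asymp1/n$. Substituting this and $\lambda\asymp T\rho\tilde\rho$ into (4.1) gives the last claim. $\square$

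### A.6 Proof of Theorem 5

**Construction.** Let $n'$ be the largest multiple of $2^{r+1}$ not exceeding $n/d$. Call $n'$ vertices *active*, and group them in pairs. Active vertex $u$ has position $\frac12\sqrt\rho\,(1+y_{t,u})e_1$ at time $t$, where $e_1,\dots,e_d$ is the standard basis. For each $j=2,\dots,d$, another $n'$ vertices stay at $\frac12\sqrt\rho\,e_j$. The remaining vertices stay at zero.

Let $v\in\{\pm1\}^{n'}$ take opposite values on the two members of each pair. Fix mutually orthogonal vectors $f_2,\dots,f_r\in\{\pm1\}^{n'}$ that are constant on pairs and have sum zero. These are orthogonal to every such $v$.

Put $k=\lfloor T/(2r+2)\rfloor$ and $\rho'=\rho n'/(4n)$. Define $\alpha,\beta>0$ by
$$
2k\rho'\alpha^2=\lambda,\qquad 2k\rho'\beta^2=Tc^2.
$$
The bound on $\lambda$ gives $\alpha\le1/2$. By (2.1), $Tc^2\lesssim c_1^2\nu^2T\log n\le c_1^2\lambda$. So $\beta\le\alpha$ when $c_1$ is small. Also $\rho\beta^2\asymp c^2$.

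Divide the first $2k(r+1)$ times into $r+1$ periods, each consisting of $k$ pairs of times. For $\xi\in\{\pm1\}^k$, a network of *type $\xi$* has the following values of $y_t$ at the $j$th pair of times:

- $\alpha v$ and $-\alpha v$ in the first period;
- $\beta\xi_jv$ and $-\beta\xi_jv$ in the second period;
- $\alpha f_l$ and $-\alpha f_l$ in period $l+1$, for $2\le l\le r$.

At all other times $y_t=0$. *Type 0* is defined in the same way, with $y_t=0$ throughout the second period.

Every $X_s^\top X_t$ is diagonal with entries at least $3n'\rho/16\ge n\rho/(11d)$. Thus Assumptions 1 and 3 hold, and the optimal rotations are the identity. The vectors $y_t$ sum to zero over time. Up to rotation, the mirror is therefore $\sqrt{\rho'}$ times the matrix of their coefficients in $v,f_2,\dots,f_r$. Neither the mirror nor $D$ depends on $v$.

The columns of this mirror have disjoint supports. Their squared norms equal $\lambda$, except that the first equals $\lambda+Tc^2\le2\lambda$ for type $\xi$. So Assumption 2 holds. The cross product of the mirrors of types 0 and $\xi$ is $\lambda I$, and (1.2) shows that their mirror distance is exactly $c$.

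Draw $v$ uniformly and independently for each network. Only the active subgraphs in the first two periods depend on $v$ or $\xi$.

**Additional observations.** We give the procedure more information about the first period, which can only help it. At each such time, draw a mask graph on the active vertices with independent edges of probability $\rho$. For each mask edge and each of its endpoints $u$, draw a Bernoulli$((1+y_{t,u})/2)$ bit. Retaining the edges whose two bits equal 1 produces a graph with the required law. We reveal the masks and the bits. Let $\mathsf P_\xi$ and $\mathsf P_0$ be the laws of the resulting observations of one network, averaged over $v$.

Let $v,v'$ be independent posterior draws given the first-period observations. Put $V=\langle v,v'\rangle$ and $\vartheta=\min(1,n\lambda)$. We claim that
$$
\mathbb Ee^{xV}\le\exp(Cn\vartheta|x|+nx^2)\qquad\text{for all real }x.\tag{A.8}
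$$
Given the masks, $V$ is twice a sum of $n'/2$ independent signs, one for each vertex pair. The mean of such a sign is the expected square of the posterior mean of $v_u$, where $u$ is either member of the pair. By Pinsker's inequality, it is at most twice the mutual information between $v_u$ and the bits of the pair. If there are $q$ such bits, this is at most
$$
2q\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+\alpha}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le2q\alpha^2.
$$
Let $\mathsf N$ be the total number of mask edges. Hoeffding's lemma gives
$$
\mathbb E[e^{xV}\mid\text{masks}]\le\exp\big(|x|\min\{n,8\alpha^2\mathsf N\}+nx^2\big).
$$
The variable $\mathsf N$ is binomial, and $\alpha^2\mathbb E\mathsf N\lesssim n^2\lambda$. For $|x|\le1$, its moment generating function gives $\mathbb Ee^{8\alpha^2|x|\mathsf N}\le e^{Cn^2\lambda|x|}$, which proves (A.8). For $|x|>1$, use $xV\le nx^2$.

**A second moment bound.** Put
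$$
\mathcal K(\xi,\xi')=\mathbb E_{\mathsf P_0}\Big[\frac{d\mathsf P_\xi}{d\mathsf P_0}\frac{d\mathsf P_{\xi'}}{d\mathsf P_0}\Big],\qquad R=\langle\xi,\xi'\rangle.
$$
Under $\mathsf P_0$, active edges in the second period have probability $p_0=\rho/4$ and are independent of the first period. Let $p_{t,uw}$ and $p'_{t,uw}$ be their probabilities under $(\xi,v)$ and $(\xi',v')$. Then
$$
\mathcal K(\xi,\xi')=\mathbb E_{v,v'}\prod_t\prod_{u<w}\Big(1+\frac{(p_{t,uw}-p_0)(p'_{t,uw}-p_0)}{p_0(1-p_0)}\Big),
$$
where $t$ ranges over the second period and every factor is nonnegative. At the $j$th pair of times,
$$
p_{t,uw}-p_0=p_0\{\pm\beta\xi_j(v_u+v_w)+\beta^2v_uv_w\}.
$$
Bound each factor using $1+x\le e^x$. The terms of order $\beta^3$ cancel within each pair of times. Since $v$ and $v'$ have sum zero, $\sum_{u<w}(v_u+v_w)(v_u'+v_w')=(n'-2)V$. Hence
$$
\mathcal K(\xi,\xi')\le e^{C\rho n^2T\beta^4}\,\mathbb E\exp\Big(\frac{2p_0(n'-2)\beta^2}{1-p_0}RV\Big).
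$$
By (A.8), $\rho\beta^2\asymp c^2$ and $n\rho\ge1$,
$$
\log\mathcal K(\xi,\xi')\le C\{n^2\vartheta c^2|R|+n^3c^4(R^2+T)\}.
$$
We have $\nu^2\asymp1/(n^2\vartheta)$, and (2.1) implies $n\vartheta^2\ge\log n\gtrsim L$. With $z=c^2/\nu^2$, the bound becomes
$$
\log\mathcal K(\xi,\xi')\le C\{z|R|+z^2(R^2+T)/L\}.\tag{A.9}
$$

Let $\xi,\xi'$ be independent and uniform, and define
$$
\phi(l)=\mathrm{KL}\big(\mathbb E_\xi\mathsf P_\xi^{\otimes l}\,\big\|\,\mathsf P_0^{\otimes l}\big).
$$
Jensen's inequality gives $\phi(l)\le\log\mathbb E\,\mathcal K(\xi,\xi')^l$. Since $c=c_1\varepsilon_{m_0}$, one of the following cases applies.

- If $z\le4c_1^2L/T$, then (A.9) and $|R|\le T$ give $\log\mathcal K\le Cc_1^2L$.
- If $z\le4c_1^2\sqrt{L/(m_0T)}$, then (A.9) and $2\sqrt{m_0L/T}\,|R|\le m_0L+R^2/T$ give $2m_0\log\mathcal K\le Cc_1^2(m_0L+R^2/T)$.

The variable $R$ is a sum of at most $T$ independent uniform signs, so $\mathbb Ee^{xR^2/T}\le(1-2x)^{-1/2}$ for $0\le x<1/2$. In both cases, for small $c_1$,
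$$
\phi(2m_0)\le Cc_1^2m_0L.
$$
By the chain rule, $\phi(l+1)-\phi(l)$ is the expected divergence from $\mathsf P_0$ of the conditional law of one network given $l$ others. By convexity and exchangeability, these increments are nondecreasing. Therefore
$$
\phi(m_0+1)-\phi(m_0)\le\phi(2m_0)/m_0\le Cc_1^2L.\tag{A.10}
$$

**Reduction to testing.** Under $\mathsf Q_0$, networks $1,\dots,m_0$ have a common uniformly random type $\xi$, and the others have type 0. For $j>m_0$, define $\mathsf Q_j$ in the same way, except that network $j$ also has type $\xi$. Each of these laws is a mixture of admissible models with a fixed partition. By the chain rule, $\mathrm{KL}(\mathsf Q_j\|\mathsf Q_0)$ equals the left side of (A.10).

Suppose that a procedure fails with probability at most $\delta$ on all these models. Let $\mathcal A_j$ be the event that it returns the partition of $\mathsf Q_j$. These events are disjoint, so some $j>m_0$ has $\mathsf Q_0(\mathcal A_j)\le\delta/(m-m_0)\le2\delta/m$. On the other hand, $\mathsf Q_j(\mathcal A_j)\ge3/4$. The data processing inequality gives
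$$
\mathrm{KL}(\mathsf Q_j\|\mathsf Q_0)\ge\tfrac34\log\frac m{2\delta}-\log2\ge L/4,
$$
because $L\ge\log12$. For small $c_1$ this contradicts (A.10), which proves (a).

For (b), take $m_0=1$. All entries of $D^\star$ in the models above are $0$ or $c$. An estimate with maximum error less than $c/2$ would therefore determine the partition. $\square$

### A.7 Technical lemmas

**Lemma A.2.** Let $H,\Omega$ be $k\times k$ matrices, and let the orthogonal matrix $O$ maximize $\langle O,H\rangle$. Put $\psi=\|H+\Omega\|_*-\|H\|_*-\langle O,\Omega\rangle$.

(a) We have $0\le\psi\le\min\{2\sqrt k\|\Omega\|_F,\ \|\Omega\|_F^2/(2\sigma_{\min}(H))\}$.

(b) If $H=X^\top Y$ and $\sigma_{\min}(Y)\ge\gamma>0$, then
$$
\psi\le\|\Omega\|_F^2/\gamma^2+4\sqrt k\operatorname{dist}(X,Y)\|\Omega\|_F/\gamma.
$$

(c) If the orthogonal matrix $O'$ maximizes $\langle O',H+\Omega\rangle$, then $\|O'-O\|_F\le2\|\Omega\|_F/\sigma_{\min}(H)$.

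*Proof.* Write $H=OS$ with $S$ positive semidefinite. For every orthogonal $O'$,
$$
\langle O-O',H\rangle=\tfrac12\operatorname{tr}\{(O-O')^\top(O-O')S\}\ge\tfrac12\sigma_{\min}(H)\|O-O'\|_F^2.
$$
Since $\psi=\max_{O'}\langle O'-O,H+\Omega\rangle$ and $\|O'-O\|_F\le2\sqrt k$, this proves (a). At the maximizer, $\langle O-O',H\rangle\le\langle O'-O,\Omega\rangle$, which proves (c).

For (b), if $\operatorname{dist}(X,Y)>\gamma/2$, use the first bound in (a). Otherwise, every unit vector $x$ satisfies
$$
x^\top Sx=\langle XOx,Yx\rangle\ge\|Yx\|(\|Yx\|-\gamma/2)\ge\gamma^2/2,
$$
and the second bound applies. $\square$

**Lemma A.3.** Let $B$ satisfy the eigenvalue conditions of Assumption 2, and let $M=U\Lambda^{1/2}$ be its mirror. There are a constant $c_2>0$ and a linear map $\mathcal L$ with $\|\mathcal L(E)\|_F\lesssim\|E\|/\sqrt\lambda$ such that the following holds. If $E$ is symmetric and $\|E\|\le c_2\lambda$, then the mirror $\hat M$ of $B+E$ satisfies
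$$
\min_O\|\hat MO-M-\mathcal L(E)\|_F\lesssim\|E\|^2/\lambda^{3/2}.
$$

*Proof.* Take as contour the boundary of the complex $\lambda/2$-neighborhood of $[\lambda_r(B),\lambda_1(B)]$. It has length $O(\lambda)$, lies in $\{\operatorname{Re}z\ge\lambda/2\}$, and has distance at least $\lambda/2$ from the spectrum of $B$. For complex $E$ with $\|E\|\le\lambda/4$, put
$$
\theta(E)=\frac1{2\pi\mathrm i}\oint z(zI-B-E)^{-1}\,dz.
$$
This function is holomorphic, and the resolvent identity gives $\|\theta(E)-MM^\top\|\lesssim\|E\|$. For small $c_2$ and $\|E\|\le2c_2\lambda$, the matrix $U^\top\theta(E)U$ is thus within $\lambda/4$ of $\Lambda$. The same contour defines its inverse square root, which has norm $O(\lambda^{-1/2})$. Hence
$$
\Phi(E)=\theta(E)U\{U^\top\theta(E)U\}^{-1/2}
$$
is holomorphic on this ball, with $\Phi(0)=M$ and $\|\Phi(E)\|_F\lesssim\sqrt\lambda$.

For real symmetric $E$, Weyl's inequality shows that $\theta(E)=\hat M\hat M^\top$. Then $\Phi(E)=\hat MO$ for an orthogonal $O$. Let $\mathcal L$ be the derivative of $\Phi$ at zero. Cauchy's estimates for $z\mapsto\Phi(zE)$ give both bounds. $\square$

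**Lemma A.4.** Let $\zeta_1,\dots,\zeta_N,\zeta_1',\dots,\zeta_N'$ be independent $\gamma$-sub-Gaussian $q\times k$ matrices. Let $O_{ij}$ be fixed orthogonal matrices, and put $Q_{ij}=\langle\zeta_iO_{ij},\zeta_j'\rangle$. For any fixed $F$ and $x>0$, each of the bounds
$$
|\langle F,Q\rangle|\le C\gamma^2\big(\|F\|_F\sqrt{qkx}+\big\||F|\big\|\,x\big),\qquad
\|Q\|\le C\gamma^2\big(\sqrt{qk(N+x)}+N+x\big)
$$
holds with probability at least $1-2e^{-x}$. Here $\||F|\|\le\|F\|_F$.

*Proof.* Stacking the matrices gives independent $\gamma$-sub-Gaussian vectors $\zeta,\zeta'$ with $\langle F,Q\rangle=\zeta^\top H\zeta'$. The blocks of $H$ are $F_{ij}O_{ij}\otimes I_q$, so $\|H\|_F=\sqrt{qk}\|F\|_F$ and $\|H\|\le\||F|\|$.

By the definition of sub-Gaussianity, replacing first $\zeta$ and then $\zeta'$ by independent $\mathcal N(0,\gamma^2I)$ vectors can only increase the moment generating function. If $h_j$ are the singular values of $H$ and $|y|\gamma^2\|H\|\le1/2$, this gives
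$$
\mathbb Ee^{y\zeta^\top H\zeta'}\le\prod_j(1-y^2\gamma^4h_j^2)^{-1/2}\le e^{y^2\gamma^4\|H\|_F^2}.
$$
Chernoff's bound proves the first claim. For the second, apply the first to $F=ff'^\top$, with $f,f'$ in a $1/4$-net of the unit sphere of size at most $9^N$. $\square$

**Lemma A.5.** Let $\zeta\in\mathbb R^q$ be centered, and let $N\ge q$. Suppose that, for all unit vectors $f$ and all $x>0$,
$$
\mathbb P\{|\langle\zeta,f\rangle|>\gamma(\sqrt x+x/\sqrt N)\}\le6e^{-x}.
$$
For every $a'\ge1$, there is a $C_{a'}\gamma$-sub-Gaussian vector $\tilde\zeta$ with $\mathbb P(\tilde\zeta\ne\zeta)\le2e^{-a'N}$. It is a function of $\zeta$ and an independent coin.

*Proof.* Put $p=e^{-a'N}$. A $1/2$-net of the sphere shows that $\mathbb P(\|\zeta\|>t)\le p^2$ for $t=C_{a'}\gamma\sqrt N$. Let $\mu=\mathbb E[\zeta\mathbf 1\{\|\zeta\|>t\}]$. Every unit projection of $\zeta$ has second moment $O(\gamma^2)$, so Cauchy–Schwarz gives $\|\mu\|\le C\gamma p$. With an independent Bernoulli$(p)$ variable $\iota$, put
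$$
\tilde\zeta=\zeta\mathbf 1\{\|\zeta\|\le t\}+\iota\mu/p.
$$
This vector is centered and differs from $\zeta$ with probability at most $2p$. Its second term has norm at most $C\gamma$. Unit projections of its first term are bounded by $t$. For $y\le t$, the hypothesis bounds their tails at $y$ by $6\exp(-y^2/(C'_{a'}\gamma^2))$. Thus every unit projection of $\tilde\zeta$ is centered and has Gaussian tails at a scale of order $\gamma$, which proves the claim. $\square$
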